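\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exam}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\code}[1]{\ulcorner #1\urcorner}
\newcommand{\N}{\mathbb N}
\newcommand{\res}{{\upharpoonright}}
\newcommand{\step}{\mathtt{step}}
\newcommand{\size}{\mathtt{size}}
\newcommand{\live}{\mathtt{live}}
\newcommand{\Cov}{\mathtt{Cov}}
\newcommand{\Map}{\mathtt{Map}}
\newcommand{\Halt}{\mathtt{Halt}}
\newcommand{\last}{\operatorname{last}}
\newcommand{\hgt}{\operatorname{ht}}

\title{Common Knowledge Can Take Forever:\\ Cantor Derivative on Product Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

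\begin{document}
\maketitle

\begin{abstract}
We study the polytopological $\sf PDL$ of Di\'eguez and Fern\'andez-Duque on products of two spaces, where one agent has the horizontal topology and the other the vertical one. It remains decidable under closure semantics, and also under Cantor derivative if the factors are $T_D$ spaces without isolated points. For Cantor derivative on products of arbitrary spaces, we show that the basic bimodal logic is already undecidable, and that common knowledge makes validity $\Pi^1_2$-complete. Both lower bounds hold for countable pseudometrizable factors without isolated points. As a consequence, the ordinal number of steps that a formula can force common knowledge to take on derivative products has supremum exactly $\delta^1_2$.
\end{abstract}

\section{Introduction}

McKinsey and Tarski~\cite{MT} proposed two topological readings of the modal diamond, as closure and as Cantor derivative. The first gives the logic $\sf S4$, and Esakia~\cite{Esakia} proved that the second gives $\sf wK4$. With a single topology, both are decidable and have the finite model property.

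Di\'eguez and Fern\'andez-Duque~\cite{DF} recently found that the two readings part ways when there are several agents. They introduce a polytopological $\sf PDL$ which expresses common knowledge, and prove it decidable over closure spaces and over $T_D$ derivative spaces. Over arbitrary derivative spaces they show that it lacks the finite model property, by forcing minimal open sets to have exactly two points. They note that it is {\sc pspace}-hard and conjecture that it is decidable.

We ask how far their decidability theorems extend on \emph{products} $X\times Y$, where the first agent is uncertain about the first coordinate and the second agent about the second. This is the setting in which van Benthem and Sarenac~\cite{vBS} studied topological common knowledge and, following Barwise~\cite{Barwise}, separated it from the conjunction of all finite iterations of knowledge. The closure logic of all products is the fusion of $\sf S4$ with itself, by van Benthem, Bezhanishvili, ten Cate and Sarenac~\cite{vBBCS}, and Kudinov~\cite{Kudinov} proved the corresponding result for $\sf D4$. See~\cite{KK} for recent work on other classes of factors.

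The decidability theorems of~\cite{DF} transfer easily to products, in the $T_D$ case provided that there are no isolated points (Theorem~\ref{thmDec}). Our main results show that nothing of the kind holds for Cantor derivative on products of arbitrary spaces.
\begin{itemize}
\item Validity is $\Sigma^0_1$-complete for the language with only the two derivative modalities (Theorem~\ref{thmBasic}).
\item Validity is $\Pi^1_2$-complete once common knowledge is added, and likewise for full $\sf PDL$ (Theorem~\ref{thmMain}). In particular, not even an $\omega$-rule gives a complete calculus.
\item For a satisfiable formula with common knowledge, consider the least number of steps in which its fixed points can be reached in a product satisfying it. These ordinals are cofinal in $\delta^1_2$, far beyond the computable ordinals (Theorem~\ref{thmHeight}).
\end{itemize}
The two hardness results hold for countable pseudometrizable factors without isolated points, whereas the logic is decidable if `pseudometrizable' is replaced by `metrizable'. They depend on the product structure, and so do not refute the conjecture of~\cite{DF}, which concerns unrelated topologies.

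The closest lower bounds that we know of concern Kripke semantics. Products of transitive frames have undecidable logics~\cite{GKWZ}. Hampson and Kurucz~\cite{HK} run counter machines along a staircase in the product of a linear order and a difference frame, obtaining undecidability and $\Sigma^1_1$-hardness. Kontchakov, Shkatov and Wolter~\cite{KSW} encode arithmetic by cardinalities in fusions of one-variable modal logics with equality. We borrow the staircase, and the use of `elsewhere' modalities to compare cardinalities. The arguments for Kripke products rely on the two modalities commuting, which fails for topological products. In its place we use the sizes of the finite minimal open sets accumulating at a point, building on the two-point construction of~\cite{DF}. The step to the second level of the analytical hierarchy uses transfinite iteration, which does not occur in Kripke models.

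\paragraph{Layout} Sections~\ref{secSpaces} and~\ref{secSyntax} introduce the spaces and the languages. Section~\ref{secDec} contains the decidable cases and the upper bounds. In Section~\ref{secCounter} we show how to count in products and prove undecidability without common knowledge. Section~\ref{secWF} proves $\Pi^1_2$-hardness and the result on ordinals. We end with some open questions.

\section{Product spaces}\label{secSpaces}

Neighbourhoods are always open. The \emph{Cantor derivative} $d(P)$ is the set of points $x$ all of whose neighbourhoods meet $P\setminus\{x\}$, and the closure of $P$ is $c(P)=P\cup d(P)$. A set $P$ is \emph{discrete} if $P\cap d(P)=\varnothing$, and \emph{locally closed} if it is the intersection of an open and a closed set. A space is $T_D$ if $d(d(P))\subseteq d(P)$ for all $P$. Metrizable spaces are $T_D$.

\begin{definition}
Let $X,Y$ be spaces. A set $P\subseteq X\times Y$ is \emph{$a$-open} if each of its \emph{rows} $\{x:(x,y)\in P\}$ is open in $X$. It is \emph{$b$-open} if each of its \emph{columns} $\{y:(x,y)\in P\}$ is open in $Y$, and \emph{bi-open} if it is both. The \emph{product} of $X$ and $Y$ is the set $X\times Y$ with these two topologies, whose Cantor derivatives we denote by $d_a$ and $d_b$.
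\end{definition}

Thus $d_a$ is computed row by row and $d_b$ column by column.

\begin{definition}
The \emph{cluster} $[x]$ of a point $x$ is the set of points with the same neighbourhoods as $x$. An \emph{atom} is an open cluster. The \emph{spectrum} $S(x)$ is the set of positive integers $n$ such that every neighbourhood of $x$ contains an atom with exactly $n$ points.
\end{definition}

Atoms are the atomic open sets of~\cite{DF}. Open sets, closed sets and locally closed sets are all unions of clusters. In particular, an open set contains every atom that it meets, and $\{x:n\in S(x)\}$ is the closure of the union of the $n$-point atoms. We will also use the following pigeonhole principle. If $F$ is a finite set of positive integers and every neighbourhood of $x$ contains an atom with size in $F$, then $S(x)$ meets $F$.

\begin{exam}[blow-ups]
Let $Z$ be metrizable, and give each $z\in Z$ a positive integer weight $w(z)$. Replace $z$ by a set $\hat z$ of $w(z)$ points, and take as open sets the preimages of the open sets of $Z$. This \emph{blow-up} is pseudometrizable. Its clusters are the sets $\hat z$, which are closed, and $\hat z$ is an atom just when $z$ is isolated.
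\end{exam}

We write $\mathcal P$ for the class of countable pseudometrizable spaces without isolated points. It contains every blow-up of a countable metrizable space whose isolated points have weight at least two.

\begin{exam}[tables]
A \emph{table} is a product $K\times L$ of two finite, non-empty, indiscrete spaces. Here $d_a$ means `elsewhere in this row' and $d_b$ means `elsewhere in this column'. Any product of two finite clusters is a table.
\end{exam}

\section{Syntax and Semantics}\label{secSyntax}

The language $\mathcal L^*$ of~\cite{DF}, for two agents, is given by
\[
\varphi::=p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\langle\alpha\rangle\varphi,
\qquad
\alpha::=a\mid b\mid\alpha;\alpha\mid\alpha\cup\alpha\mid\alpha^*.
\]
Put $[\alpha]\varphi:=\neg\langle\alpha\rangle\neg\varphi$, and define common knowledge by $C\varphi:=[(a\cup b)^*]\varphi$. The fragment $\mathcal L^0$ uses only the programs $a$ and $b$, and $\mathcal L^C$ extends $\mathcal L^0$ with $C$.

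A \emph{model} is a product with a valuation. Programs denote monotone operators on sets. We let $\val a=d_a$ and $\val b=d_b$, interpret `$;$' and `$\cup$' as composition and union, and let $\val{\alpha^*}(P)$ be the least $Q$ with $P\cup\val\alpha(Q)\subseteq Q$. Finally, $\val{\langle\alpha\rangle\varphi}=\val\alpha(\val\varphi)$. It follows that $\val{C\varphi}$ is the largest bi-open subset of $\val\varphi$. A formula is \emph{valid over} a class of spaces $\mathcal C$ if it is true everywhere in all models with both factors in $\mathcal C$. In \emph{closure semantics}, which we use only in Theorem~\ref{thmDec}, the two derivatives are replaced by closures.

For $\iota\in\{a,b\}$, closure and interior are expressed by
\[
\Diamond_\iota\varphi:=\varphi\vee\langle\iota\rangle\varphi,\qquad
\Box_\iota\varphi:=\varphi\wedge[\iota]\varphi.
\]
The \emph{mirror image} of a formula or statement is obtained by exchanging $a$ and $b$, also in the names of variables, and exchanging the two factors.

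The set $\val{\alpha^*}(P)$ is the eventual value of the increasing sequence of \emph{stages}
\[
P_\eta=P\cup\val\alpha\Big(\bigcup_{\zeta<\eta}P_\zeta\Big).
\]
For $\varphi\in\mathcal L^C$, a model \emph{settles $\varphi$ by stage $\xi$} if, for each subformula $\langle(a\cup b)^*\rangle\psi$ of $\varphi$, the stages starting from $\val\psi$ have reached their eventual value at $\xi$. If $\varphi$ is satisfiable, its \emph{height} $\hgt(\varphi)$ is the least $\xi$ such that some model satisfies $\varphi$ and settles it by stage $\xi$.

Let $\theta\in\mathcal L^0$ and let $\ell$ be a variable or $\top$. We obtain $\theta^\ell$ by recursively replacing each $\langle\iota\rangle\psi$ with $\langle\iota\rangle(\ell\wedge\psi^\ell)$. A subset of $\val\ell$ is \emph{open in $\ell$} if it is relatively open in $\val\ell$ for both topologies.

\begin{lemma}\label{lemRel}
Suppose that $K\times Z$ is open in $\ell$. A point of $K\times Z$ satisfies $\theta^\ell$ in $X\times Y$ if and only if it satisfies $\theta$ in the product of the subspaces $K$ and $Z$, with the restricted valuation.
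\end{lemma}

\begin{proof}
By induction on $\theta$. The two topologies of $K\times Z$ are the restrictions of those of $X\times Y$, and in a small enough $\iota$-neighbourhood of a point of $K\times Z$, the points satisfying $\ell$ are exactly those of $K\times Z$.
\end{proof}

\section{Decidability Results and Upper Bounds}\label{secDec}

We use the following facts from~\cite[Theorems 4.1 and 4.2 and their proofs]{DF}. If a formula of $\mathcal L^*$ is satisfied on a set with two $T_D$ topologies, then it is satisfied in a Kripke model of computably bounded size with transitive relations. For closure semantics and arbitrary topologies, the same holds with reflexive, transitive relations. To pass from Kripke models to products we use a version of the constructions in~\cite{vBBCS,Kudinov}.

\begin{theorem}\label{thmDec}
Let $\mathcal C$ be a class of spaces containing $\mathbb Q$. Validity for $\mathcal L^*$ over $\mathcal C$ is decidable under closure semantics. It is decidable under Cantor derivative if all members of $\mathcal C$ are $T_D$ and have no isolated points.
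\end{theorem}

\begin{proof}
We begin with the second claim. If $\varphi$ is satisfiable over $\mathcal C$, then so is $\varphi\wedge C(\langle a\rangle\top\wedge\langle b\rangle\top)$. Hence $\varphi$ holds at some $w_0$ in a Kripke model $(W,R_a,R_b)$ of computably bounded size whose relations are transitive and serial. It suffices to show that any formula with such a model is satisfiable on $\mathbb Q\times\mathbb Q$.

Let $Z$ be the set of finite sequences $((n_1,w_1),\dots,(n_k,w_k))$ with $0<n_1<\dots<n_k$ and $w_i\in W$. Let $B_N(s)$ consist of $s$ and those proper extensions of $s$ whose first new number exceeds $N$. These sets form a countable clopen base for a $T_1$ topology without isolated points. By the theorems of Urysohn and Sierpi\'nski, $Z$ is homeomorphic to $\mathbb Q$.

To define $\pi(s,t)\in W$, list the entries of $s$ and $t$ in the order of their numbers, breaking ties in favour of $s$, and read the list starting from $w_0$. On an entry $(n,w)$ of $s$, move from the current world $u$ to $w$ if $uR_aw$, and otherwise to a fixed $R_a$-successor of $u$. Treat entries of $t$ likewise using $R_b$. The final world is $\pi(s,t)$.

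If $N$ bounds all numbers in $s$ and $t$, then by transitivity $\pi$ maps $(B_N(s)\setminus\{s\})\times\{t\}$ onto the set of $R_a$-successors of $\pi(s,t)$. The mirror statement holds as well. Thus $\pi^{-1}$ commutes with $\val a$ and $\val b$. It preserves arbitrary unions, so by induction on programs and stages it commutes with every $\val\alpha$. Pulling back the valuation satisfies $\varphi$ at the pair of empty sequences.

If the relations are reflexive, $\pi$ also maps $B_N(s)\times\{t\}$ onto the set of $R_a$-successors of $\pi(s,t)$, so the same proof gives the first claim.
\end{proof}

We now turn to arbitrary factors. Call a model \emph{countable} if both factors are countable and have countable bases. Such a model can be coded by a real.

\begin{lemma}\label{lemLS}
Every satisfiable $\varphi\in\mathcal L^*$ has a countable model. If $\varphi\in\mathcal L^C$ and $\hgt(\varphi)\le\xi<\omega_1$, this model can be chosen to settle $\varphi$ by stage $\xi$.
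\end{lemma}

\begin{proof}
Fix a model of $\varphi$, which in the second case settles it by stage $\xi$. Take a countable elementary submodel $H$ of a sufficiently large $H_\kappa$ containing the model, a point satisfying $\varphi$ and, in the second case, every ordinal up to and including $\xi$. For $P\in H$ write $P'=P\cap H$. Give $X'$ the base $\{U':U\in H\text{ is open in }X\}$, do likewise for $Y'$, and restrict the valuation.

We claim that $\val\alpha'(P')=(\val\alpha(P))'$ whenever $P\in H$ is a subset of $X\times Y$, where $\val\alpha'$ is computed in $X'\times Y'$. For $a$ and $b$ this is elementarity, and composition and union are immediate. Assume the claim for $\alpha$ and let $Q=\val{\alpha^*}(P)$. The set $Q'$ contains $P'$ and is closed under $\val\alpha'$, so $\val{\alpha^*}'(P')\subseteq Q'$. For the converse, the first stage at which a point of $H$ appears belongs to $H$. Hence for $\eta\in H$,
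\[
(P_\eta)'=P'\cup\val\alpha'\Big(\bigcup_{\zeta\in\eta\cap H}(P_\zeta)'\Big).
\]
By induction these sets are contained in $\val{\alpha^*}'(P')$, and $Q'$ is one of them. This proves the claim, so truth is preserved. The displayed equation also shows that for $\eta\le\xi$, the $\eta$-th stage in the new model is $(P_\eta)'$.
\end{proof}

\begin{lemma}\label{lemUpper}
Over the class of all spaces, validity is $\Sigma^0_1$ for $\mathcal L^0$ and $\Pi^1_2$ for $\mathcal L^*$.
\end{lemma}

\begin{proof}
Formulas of $\mathcal L^0$ translate into first-order logic with sorts for the points and the basic open sets of each factor, and being a base is a first-order condition. This gives the first bound.

For the second, the relation $z\in\val\alpha(P)$ is $\Pi^1_1$ in $z$, $P$ and the code of a countable model. Indeed, it is arithmetical for $a$ and $b$, union is immediate, and
\begin{align*}
z\in\val{\alpha;\beta}(P)&\iff\forall Q\,\big(\val\beta(P)\subseteq Q\to z\in\val\alpha(Q)\big),\\
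z\in\val{\alpha^*}(P)&\iff\forall Q\,\big(P\cup\val\alpha(Q)\subseteq Q\to z\in Q\big),
\end{align*}
where the antecedents are $\Sigma^1_1$ by induction. By Lemma~\ref{lemLS}, $\varphi$ is satisfiable just when some real codes a countable model and correct truth sets for the subformulas of $\varphi$, with $\val\varphi\ne\varnothing$. This is a $\Sigma^1_2$ condition.
\end{proof}

\section{Embedding counter machines}\label{secCounter}

In this section we work in $\mathcal L^0$. Our aim is to state arithmetical relations between the spectra $S(x)$ and $S(y)$ at a point $(x,y)$. We start from a generalization of~\cite[Lemma 5.2]{DF}, which treats two complementary sets.

\begin{lemma}\label{lemDense}
If a space $Z$ is the union of $n$ dense discrete subsets, then every point of $Z$ lies in an atom with at most $n$ points.
\end{lemma}

\begin{proof}
Each $z\in Z$ has a neighbourhood $U_z$ in which it is the only member of some dense set. So every non-empty open subset of $U_z$ contains $z$. Let $u\in U_z$. Every neighbourhood of $u$ meets $U_z$ and therefore contains $z$. In particular $z\in U_u$, so by the same argument every neighbourhood of $z$ contains $u$. Hence $U_z=[z]$ is an atom. A discrete set meets a cluster at most once, which gives the bound.
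\end{proof}

This lets us transfer finiteness from one factor to the other. With fresh variables $u_1,\dots,u_N$, put
\[
\Cov_N:=\Diamond_a\bigvee_{i=1}^Nu_i\ \wedge\ \bigwedge_{i=1}^N\big(\Diamond_bu_i\wedge(u_i\to[b]\neg u_i)\big).
\]

\begin{lemma}\label{lemCov}
Let $K$ be finite, non-empty and indiscrete. If $\Cov_N$ holds everywhere on $K\times Z$, then every point of $Z$ lies in a finite atom of $Z$. Conversely, $\Cov_N$ can be made true everywhere on any table $K\times L$ with $|L|\le N|K|$.
\end{lemma}

\begin{proof}
The $N|K|$ columns of the sets $\val{u_i}$ are dense and discrete in $Z$, and they cover $Z$. So Lemma~\ref{lemDense} applies. For the converse, take a surjection $h\colon K\times\{1,\dots,N\}\to L$ and let $u_i$ hold at the points $(x,h(x,i))$.
\end{proof}

Next we count inside a table $K\times L$. An \emph{$a$-label} is a Boolean formula whose truth on the table depends only on the first coordinate, and a \emph{$b$-label} is one whose truth depends only on the second. A label $\chi$ defines a subset of $K$ or of $L$, whose size we denote by $\#\chi$.

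A property of tables with a valuation of finitely many variables is \emph{expressed} by $\theta\in\mathcal L^0$, which may contain further \emph{auxiliary} variables, if the following two conditions hold.
\begin{itemize}
\item A table in which $\theta$ is true at some point has the property.
\item In a table with the property, the auxiliary variables can be interpreted so that $\theta$ is true everywhere.
\end{itemize}
Auxiliary variables are always chosen fresh. Expressible properties are then closed under conjunction, disjunction and existential quantification over variables.

\begin{lemma}\label{lemCount}
Let $p,p',r,r'\in\N$, where $p,p'$ are both positive or both zero. The following property is expressible: $\chi$ is an $a$-label, $\chi'$ is a $b$-label, and for some $j\in\N$ we have $\#\chi=pj+r$ and $\#\chi'=p'j+r'$.
\end{lemma}

\begin{proof}
Take auxiliary variables $s_1,\dots,s_p,t_1,\dots,t_r$ and $s'_1,\dots,s'_{p'},t'_1,\dots,t'_{r'}$, together with $u_{ik}$ for $1\le i\le p$ and $1\le k\le p'$. On a table, $\Box_a\Box_b$ means `everywhere'. Apply it to the conjunction of the following formulas:
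\begin{enumerate}
\item $\psi\to[b]\psi$ for $\psi$ among $\chi,s_i,t_i$, and $\psi\to[a]\psi$ for $\psi$ among $\chi',s'_k,t'_k$;
\item Boolean formulas saying that the $s_i,t_i$ partition $\chi$ and the $s'_k,t'_k$ partition $\chi'$, with empty parts allowed;
\item $\Diamond_at_i\wedge(t_i\to[a]\neg t_i)$ and $\Diamond_bt'_k\wedge(t'_k\to[b]\neg t'_k)$;
\item $u_{ik}\to(s_i\wedge s'_k\wedge[a]\neg u_{ik}\wedge[b]\neg u_{ik})$, together with $s_i\to\Diamond_bu_{ik}$ and $s'_k\to\Diamond_au_{ik}$.
\end{enumerate}
The first item says that the formulas listed are labels. The third says that $\#t_i=\#t'_k=1$. The fourth says that $u_{ik}$ is the graph of a bijection between the sets defined by $s_i$ and $s'_k$. Such partitions and bijections exist exactly when the stated equations have a solution.
\end{proof}

Call a relation $\Phi(m,n)$ on positive integers \emph{expressible} if the property $\Phi(|K|,|L|)$ is, and let $\code\Phi$ be a formula expressing it. Taking $\chi=\chi'=\top$ in the lemma shows that `$m=pj+r$ and $n=p'j+r'$ for some $j$' is expressible. Quantifying over one of the two labels shows that $m+r\le n$ and $n+r\le m$ are expressible. All these constructions are effective.

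Call $\Phi$ \emph{bounded} if it implies $n\le Nm$ for some fixed $N$. For bounded expressible $\Phi$, define
\[
\code\Phi_a:=\Box_a\Box_b(\code\Phi\wedge\Cov_N),\qquad
\Map_a(\Phi):=\Box_a\Diamond_a\Diamond_b\code\Phi_a.
\]
Their mirror images are $\code\Phi_b$ and $\Map_b(\Phi)$.

The products of finite atoms in $X\times Y$ are pairwise disjoint and bi-open. By Lemmas~\ref{lemRel} and~\ref{lemCov}, we can therefore interpret the auxiliary variables so that $\code\Phi$, and $\code\Phi_a$ when defined, hold on every such product $K\times L$ with $\Phi(|K|,|L|)$. The same goes for mirror images. We call such an interpretation \emph{canonical}.

\begin{lemma}\label{lemMap}
Let $\Phi$ be bounded and expressible.
\begin{enumerate}
\item If $x$ lies in a finite atom $K$ and $(x,y)\models\code\Phi_a$, then $y$ lies in a finite atom $L$ with $\Phi(|K|,|L|)$.
\item If $(x,y)\models\Map_a(\Phi)$, then $x$ has a neighbourhood $U$ such that for every finite atom $K\subseteq U$ there is $n\in S(y)$ with $\Phi(|K|,n)$.
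\item Suppose that the finite atoms of $X$ have dense union, and that for each such atom $K$ there is $n\in S(y)$ with $\Phi(|K|,n)$. Under a canonical interpretation, $(x,y)\models\Map_a(\Phi)$ for every $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Every neighbourhood of $x$ contains $K$, so $\Box_b(\code\Phi\wedge\Cov_N)$ holds on $K\times\{y\}$. Since $K$ is finite, $y$ has a neighbourhood $V$ such that $\code\Phi\wedge\Cov_N$ holds on the bi-open set $K\times V$. By Lemmas~\ref{lemRel} and~\ref{lemCov}, $y$ lies in a finite atom $L$. By Lemma~\ref{lemRel} again, the table $K\times L$ satisfies $\code\Phi$.

(2) Let $\Diamond_a\Diamond_b\code\Phi_a$ hold on $U\times\{y\}$. A finite atom $K\subseteq U$ is open, so $(x',y)\models\Diamond_b\code\Phi_a$ for some $x'\in K$. By (1), every neighbourhood of $y$ contains a finite atom $L$ with $\Phi(|K|,|L|)$. As $\Phi$ is bounded, the pigeonhole principle applies.

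(3) The formula $\Diamond_b\code\Phi_a$ holds at $(x',y)$ whenever $x'$ lies in a finite atom, and these $x'$ are dense.
\end{proof}

We can now run a machine inside a spectrum, using the arithmetical coding of Minsky~\cite{Minsky} and Conway~\cite{Conway}.

\begin{theorem}\label{thmBasic}
Validity for $\mathcal L^0$ is $\Sigma^0_1$-hard over every class of spaces containing $\mathcal P$. Over the class of all spaces it is $\Sigma^0_1$-complete.
\end{theorem}

\begin{proof}
It is $\Sigma^0_1$-complete to decide whether a deterministic two-counter machine $M$ halts from empty counters~\cite{Minsky}. Assign distinct primes $p_q\notin\{3,5\}$ to the states of $M$, giving $2$ to the initial state. Code the configuration $(q,n_1,n_2)$ by $p_q3^{n_1}5^{n_2}$, and let $J=15\prod_qp_q$.

The residue $i$ of a code modulo $J$ determines the state and which counters are zero. If the state is not halting, it thus determines a positive rational $\lambda_i$ by which the next step multiplies the code. The denominator of $\lambda_i$ divides both $J$ and the code, so $\lambda_iJ$ and $\lambda_ii$ are integers. Let $\mathrm{Next}(m,n)$ hold if, for one of these non-halting residues $i$ and some $j$,
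\[
m=Jj+i\quad\text{and}\quad n=(\lambda_iJ)j+\lambda_ii.
\]
This relation is bounded and expressible. With a fresh variable $p$, let
\[
\mathtt{Two}_a:=\big(p\to[a]\neg p\wedge\langle a\rangle\neg p\big)\wedge\big(\neg p\to[a]p\wedge\langle a\rangle p\big)
\]
as in~\cite{DF}, and put
\[
\varphi_M:=\Diamond_a\Box_a\mathtt{Two}_a\wedge\Map_a(\mathrm{Next})\wedge\Map_b(=).
\]

Suppose that $(x,y)\models\varphi_M$ in any model. An open subset of a row on which $\mathtt{Two}_a$ holds is partitioned into two dense discrete sets. By Lemma~\ref{lemDense} it is a union of two-point atoms, so $2\in S(x)$. By Lemma~\ref{lemMap}(2), we have $S(y)\subseteq S(x)$, and for each $m\in S(x)$ there is $n\in S(y)$ with $\mathrm{Next}(m,n)$. Inductively, every configuration in the run of $M$ has its code in $S(x)$ and is not halting.

Conversely, suppose that $M$ does not halt. Let $X=Y$ be a blow-up of the convergent sequence $\N\cup\{\infty\}$, where $w(\infty)=1$ and $w(0),w(1),\dots$ lists the codes in the run, each infinitely often. Then $X\in\mathcal P$, and $S(\infty)$ is the set of these codes. In each row, make $p$ true at exactly one point of each two-point atom. Under a canonical interpretation, Lemma~\ref{lemMap}(3) gives $(\infty,\infty)\models\varphi_M$.

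Hence $\neg\varphi_M$ is valid just when $M$ halts. The upper bound is Lemma~\ref{lemUpper}.
\end{proof}

\section{Embedding well-foundedness}\label{secWF}

By the normal form theorem (see e.g.~\cite{Mosch}), there is a computable relation $R$ such that
\[
E=\{e\in\N:\exists f\in2^\N\ \forall g\in\N^\N\ \exists j\ R(e,f\res j,g\res j)\}
\]
is $\Sigma^1_2$-complete. We will compute from $e$ a formula $\psi_e\in\mathcal L^C$ which is satisfiable just when $e\in E$. The function $f$ is stored in a spectrum. A machine repeatedly chooses initial segments of $f$, and common knowledge is used to say that it eventually halts. The quantifier over $g$ comes from the topology: before each choice, one can pass to a neighbourhood in which all small choices are impossible.

For $f\in2^\N$, let $\bar f(j)$ be the number with binary expansion $11f(0)\cdots f(j-1)$, and let $A_f=\{\bar f(j):j\in\N\}$. Note that $\bar f(j)>j$. Let $\mathrm{Half}(m,n)$ hold if $m=n=3$, or if $m\ge6$ and $n=\lfloor m/2\rfloor$. This relation is bounded and expressible by Lemma~\ref{lemCount}. The relation $n\ne m+1$ is expressible as a disjunction of two inequalities. Define
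\begin{align*}
\mathtt{Real}&:=\Map_a(=)\wedge\Map_b(=)\wedge\Map_a(\mathrm{Half})\wedge\Box_b\Diamond_b\Box_a\Diamond_a\code{n\ne m+1},\\
\mathtt{Empty}&:=\Diamond_b\Box_a\Diamond_a\code{n<m}_a\wedge\Diamond_a\Box_b\Diamond_b\code{n<m}_b.
\end{align*}

\begin{lemma}\label{lemSpectra}
Let $(x,y)$ be a point of a model.
\begin{enumerate}
\item If $(x,y)\models\mathtt{Real}$, there are $f\in2^\N$ and neighbourhoods of $x$ and $y$ in which every finite atom has its size in $A_f$.
\item If $(x,y)\models\mathtt{Empty}$, then $S(x)=S(y)=\varnothing$.
\item Suppose that in both factors the finite atoms have dense union and have their sizes in $A_f$, and that the interpretation is canonical. Then $(x,y)$ satisfies $\mathtt{Real}$ if $S(x)=S(y)=A_f$, and satisfies $\mathtt{Empty}$ if $S(x)=S(y)=\varnothing$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) By Lemma~\ref{lemMap}(2), $S(x)$ and $S(y)$ are the same set $A$, and all finite atoms in suitable neighbourhoods of $x$ and $y$ have their sizes in $A$. Moreover, for each $m\in A$ there is $n\in A$ with $\mathrm{Half}(m,n)$. So the binary expansion of each member of $A$ begins with $11$, and its initial segments of length at least two also denote members of $A$.

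Suppose that $m,m+1\in A$. By the last conjunct of $\mathtt{Real}$, there are an atom $L$ of size $m+1$ and $y'\in L$ with $(x,y')\models\Box_a\Diamond_a\code{n\ne m+1}$. Then $\code{n\ne m+1}$ holds somewhere on $K\times L$ for an atom $K$ of size $m$, which is impossible. Two incomparable expansions would give consecutive members of $A$ at the first digit where they differ. So the expansions form a chain, and $A\subseteq A_f$ for some $f$.

(2) Suppose that $m\in S(x)$ and let $V$ be a neighbourhood of $y$. Some $y'\in V$ has $(x,y')\models\Box_a\Diamond_a\code{n<m}_a$. Hence $(x',y')\models\code{n<m}_a$ for some $x'$ in an atom of size $m$. By Lemma~\ref{lemMap}(1), $V$ contains an atom of smaller size. By the pigeonhole principle, $S(y)$ has a member below $m$. Together with the mirror argument, this shows that $S(x)\cup S(y)$ has no least element.

(3) For $\mathtt{Real}$, use Lemma~\ref{lemMap}(3), density, and the fact that $A_f$ has no consecutive members. For $\mathtt{Empty}$, let $y'$ lie in a finite atom $L$. Some neighbourhood of $x$ contains no atom of size at most $|L|$, so $(x,y')\models\Box_a\Diamond_a\code{n<m}_a$. Such points $y'$ are dense, which gives the first conjunct. The second is symmetric.
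\end{proof}

We next describe a nondeterministic counter machine $M_e$, computable from $e$. It has counters $1,\dots,k$ and finitely many transitions between states. Each transition increments a counter, decrements a positive counter, tests a counter for zero, or is idle. Among the states are $\mathtt{init}$, $\mathtt{ask}$, $\mathtt{loop}$, $\mathtt{show}$ and $\mathtt{halt}$. Runs begin in $\mathtt{init}$ with empty counters. After three idle steps the machine enters $\mathtt{ask}$ for the first time, and it then works in rounds $n=0,1,\dots$
\begin{enumerate}
\item Round $n$ begins in $\mathtt{ask}$ with counter $1$ empty. Exactly two idle steps later the machine enters $\mathtt{loop}$.
\item In $\mathtt{loop}$ it may increment counter $1$ and stay, or move idly to $\mathtt{show}$. This is its only nondeterministic choice. The value $m_n$ of counter $1$ in $\mathtt{show}$ is the value \emph{shown} in round $n$.
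\item It records $m_n$ and, using other states, tests the following decidable condition:
\begin{quote}
$m_n$ has binary expansion $11\sigma$ with $|\sigma|\ge n$, and for every $\tau\in\N^n$ with $\tau(i)\le m_i$ for all $i<n$, there is $j\le n$ with $R(e,\sigma\res j,\tau\res j)$.
\end{quote}
If the condition holds, it stops in $\mathtt{halt}$. Otherwise it empties counter $1$ and begins the next round.
\end{enumerate}

\begin{lemma}\label{lemMachine}
Let $f\in2^\N$.
\begin{enumerate}
\item If $f$ witnesses $e\in E$, then no run has infinitely many rounds and shows, in each round $n$, a value $\bar f(j_n)$ with $j_n\ge n$.
\item If $R(e,f\res j,g\res j)$ fails for all $j$, then no run whose shown values satisfy $m_n\in A_f$ and $m_n>g(n)$ reaches $\mathtt{halt}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Given such a run, consider the finite sequences $\tau$ with $\tau(i)\le m_i$ for all $i<|\tau|$ and $\neg R(e,f\res j,\tau\res j)$ for all $j\le|\tau|$. They form a finitely branching tree. It has a node of length $n$ because the test fails in round $n$. K\"onig's lemma gives a branch $g$, contradicting the choice of $f$.

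(2) In each round $n$, the word $\sigma$ is an initial segment of $f$. So either $|\sigma|<n$ or $\tau=g\res n$ makes the test fail.
\end{proof}

Successive configurations will be stored alternately in clusters of $X$ and of $Y$, so that a run traces a staircase of tables. For $\iota\in\{a,b\}$, the \emph{$\iota$-variables} are a marker $v^\iota$, variables $c_1^\iota,\dots,c_k^\iota$, and a variable $q^\iota$ for each state $q$. Consider a finite set with a valuation of the $\iota$-variables. It \emph{encodes} $(q,n_1,\dots,n_k)$ if $q^\iota$ holds throughout, no other state variable holds anywhere, and $v^\iota,c_1^\iota,\dots,c_k^\iota$ partition it into sets of sizes $1,n_1,\dots,n_k$.

Two more variables, $\step_a$ and $\size_a$, mark tables $K\times L$ with the following properties.
\begin{description}
\item[$\step_a$:] The $a$-variables are $a$-labels, the $b$-variables are $b$-labels, $K$ encodes a configuration, and $L$ encodes one of its successors.
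\item[$\size_a$:] The variable $c_1^a$ is an $a$-label and $\#c_1^a=|L|$.
\end{description}
Both properties imply $|L|\le2|K|$. Both are expressible by Lemma~\ref{lemCount}, the first as a disjunction over the transitions of $M_e$, with its Boolean requirements placed under $\Box_a\Box_b$. For $\ell\in\{\step_a,\size_a\}$, let $\theta_\ell$ express the corresponding property. The mirror variables are $\step_b$ and $\size_b$, and we put $\live:=\step_a\vee\step_b$.

Let $\mathtt{Ax}$ be the conjunction of the following formulas and their mirror images, each with its own auxiliary variables.
\begin{enumerate}[label=(A\arabic*)]
\item $(p\to[b]p)\wedge(\neg p\to[b]\neg p)$, for every $a$-variable $p$.
\item $\neg(\step_a\wedge\step_b)\wedge(\neg\live\to[a]\neg\live)\wedge(\neg\step_a\to[a]\neg\step_a)$.
\item $(\neg\size_a\to[a]\neg\size_a)\wedge(\size_a\to[b]\size_a)$.
\item $\ell\to\big(\theta_\ell\wedge\Cov_2\wedge\Diamond_av^a\wedge(v^a\to[a]\neg v^a)\big)^\ell$, for $\ell\in\{\step_a,\size_a\}$.
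\item $(\step_a\wedge\mathtt{ask}^b\to\mathtt{Empty})\wedge(\step_a\wedge\mathtt{show}^b\to\Diamond_a\size_b)$.
\end{enumerate}
Finally, define
\begin{align*}
\mathtt{Start}&:=\step_a\wedge[a]\neg\step_a\wedge v^a\wedge\mathtt{init}^a,\\
\Halt&:=(\step_a\wedge\mathtt{halt}^b)\vee(\step_b\wedge\mathtt{halt}^a),\\
\psi_e&:=\mathtt{Real}\wedge\mathtt{Start}\wedge C\mathtt{Ax}\wedge\neg C\neg\Halt.
\end{align*}

The clusters along a run need not be open, so we need a variant of Lemma~\ref{lemMap}(1). Call $(x,y)$ \emph{$a$-finite} if $[x]$ is finite and locally closed and $v^a$ holds somewhere on $[x]\times\{y\}$. The mirror notion is \emph{$b$-finite}.

\begin{lemma}\label{lemTable}
Let $G$ be a bi-open set on which $\mathtt{Ax}$ holds, and let $\ell\in\{\step_a,\size_a\}$.
\begin{enumerate}
\item All rows and columns of $G\cap\val\ell$ are locally closed.
\item Suppose that $(x,y)\in G\cap\val\ell$ is $a$-finite. Then $[y]$ is finite and locally closed. The table $[x]\times[y]$ is contained in $G$, is open in $\ell$, and has the property associated with $\ell$. If $\ell=\size_a$, then $[y]$ is an atom.
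\end{enumerate}
\end{lemma}

\begin{proof}
(1) We work relative to $G$. By (A2) and (A3), $\val\ell$ is $a$-closed and $\val{\size_a}$ is $b$-open. By the mirror image of (A2), $\val{\step_a}=\val\live\setminus\val{\step_b}$ is a difference of $b$-closed sets. The claim follows because $G$ is bi-open.

(2) Let $K=[x]$ and $\Lambda=G\cap\val\ell$. The rows of $\Lambda$ are unions of clusters, so all points of $K$ give the same column of $\Lambda$. Choose $x_v\in K$ with $(x_v,y)\models v^a$. By (A1), $y$ has a neighbourhood $V$ such that $v^a$ holds on $\{x_v\}\times V$. We may write
\[
\Lambda\cap(K\times V)=K\times Z,
\]
where $Z$ contains $y$ and is locally closed. If $\ell=\size_a$, then $Z$ is open.

We claim that $K\times Z$ is open in $\ell$. For the $b$-topology this holds because $G\cap(K\times V)$ is $b$-open. For the $a$-topology, fix $y'\in Z$. By the last conjunct of (A4), $x_v$ has a neighbourhood $U$ in which it is the only $x'$ with $(x',y')\models\ell\wedge v^a$. Since $K$ is locally closed, we can shrink $U$ so that $U\cap c(K)=K$ and $U\times\{y'\}\subseteq G$. Now suppose that $x'\in U$ and $(x',y')\models\ell$. This point satisfies $(\Diamond_av^a)^\ell$, so $x'\in c(\{x_v\})$ and hence $x'\in K$. This proves the claim.

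By (A4) and Lemma~\ref{lemRel}, $\theta_\ell\wedge\Cov_2$ holds everywhere in the product $K\times Z$. By Lemma~\ref{lemCov}, $y$ lies in a finite atom $L$ of the subspace $Z$. As $Z$ is a union of clusters, $L=[y]$. This set is locally closed in $Y$, and open if $Z$ is. Finally, $K\times L$ is bi-open in $K\times Z$, so it is open in $\ell$ and satisfies $\theta_\ell$.
\end{proof}

\begin{lemma}\label{lemSound}
If $\psi_e$ is satisfied in some model, then $e\in E$.
\end{lemma}

\begin{proof}
Let $(x_0,y_0)\models\psi_e$. Take $f$ and neighbourhoods $U_0$ of $x_0$ and $V_0$ of $y_0$ as in Lemma~\ref{lemSpectra}(1). Put $G=\val{C\mathtt{Ax}}\cap(U_0\times V_0)$, a bi-open set. Suppose that $e\notin E$, and choose $g$ such that $R(e,f\res j,g\res j)$ fails for all $j$. We will find a bi-open set which contains $(x_0,y_0)$ and avoids $\val\Halt$, contradicting $\neg C\neg\Halt$.

Call a finite run $\rho$ \emph{safe} if every value $m_n$ shown in it belongs to $A_f$ and exceeds $g(n)$. Let $N(\rho)=g(n)$ if $n$ is the last round begun in $\rho$, and let $N(\rho)=0$ if no round has begun. For each $N$, the set
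\[
O_N=\{(x,y):\text{every member of }S(x)\cup S(y)\text{ exceeds }N\}
\]
is a product of open sets, and $O_0=X\times Y$.

Say that $(x,y)$ \emph{represents} $\rho$ if it lies in $G\cap O_{N(\rho)}$ and the following condition or its mirror image holds: $(x,y)$ is $a$-finite, it satisfies $\step_a$, and in the table $[x]\times[y]$ the cluster $[y]$ encodes the last configuration of $\rho$. Let
\[
O=(G\setminus\val\live)\cup\{z:z\text{ represents some safe run}\}.
\]
By Lemma~\ref{lemMachine}(2) and the disjointness of $\step_a$ and $\step_b$, no point of $O$ satisfies $\Halt$.

By $\mathtt{Start}$, the set $\{x_0\}$ is relatively open in a row of $G\cap\val{\step_a}$. It is therefore locally closed, so it equals $[x_0]$ and $(x_0,y_0)$ is $a$-finite. By Lemma~\ref{lemTable}, $\{x_0\}$ encodes a configuration. Its state is $\mathtt{init}$, and its counters are empty since the cluster has one point. Thus $(x_0,y_0)$ represents the run consisting of the first idle step, and belongs to $O$.

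It remains to show that $O$ is bi-open. The set $G\setminus\val\live$ is bi-open by (A2) and its mirror image. By symmetry, we need only consider a point $(x,y)$ which satisfies $\step_a$ and represents a safe run $\rho$. Write $K=[x]$ and $L=[y]$. By Lemma~\ref{lemTable}, $K\times L$ is open in $\step_a$ and each of its points represents $\rho$. Since $\val{\step_b}$ is $b$-closed in $G$, our point has a $b$-neighbourhood in $G$ whose live points all lie in $K\times L$. This $b$-neighbourhood is contained in $O$.

For the $a$-topology, choose a neighbourhood $U$ of $x$ such that
\begin{itemize}
\item $U\times L\subseteq G\cap O_{N(\rho)}$;
\item every point of $U\times\{y\}$ satisfying $\step_a$ lies in $K\times L$;
\item each $b$-variable has constant truth value on $U\times\{y'\}$, for each $y'\in L$.
\end{itemize}
The last requirement can be met by the mirror image of (A1), since $L$ is finite. Let $z=(x',y)$ be a live point with $x'\in U\setminus K$. We must show that $z\in O$.

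The point $z$ satisfies $\step_b$. In its column, $L$ still encodes the last configuration of $\rho$, so $z$ is $b$-finite. By the mirror image of Lemma~\ref{lemTable}, $[x']$ is finite and locally closed and encodes a successor configuration $\gamma$. In particular, $z$ is also $a$-finite. Let $\rho'$ extend $\rho$ by $\gamma$. If the state of $\gamma$ is $\mathtt{ask}$, then $z\models\mathtt{Empty}$ by the mirror image of (A5), so $z$ lies in every $O_N$. Otherwise $N(\rho')=N(\rho)$. In both cases $z$ represents $\rho'$.

To see that $\rho'$ is safe, we need only consider the case where $\gamma$ shows a value $m$, say in round $n$. Then $z\models\Diamond_b\size_a$. By (A1), for all $y'$ close enough to $y$ the $a$-variables have the same values on $[x']\times\{y'\}$ as on $[x']\times\{y\}$. So every neighbourhood of $y$ contains some $y'$ such that $(x',y')$ is an $a$-finite point of $G\cap\val{\size_a}$ and $c_1^a$ holds at exactly $m$ points of $[x']\times\{y'\}$. By Lemma~\ref{lemTable}, $[y']$ is an atom of size $m$. Thus $m\in S(y)$. Since $y\in V_0$ we get $m\in A_f$, and since $z\in O_{g(n)}$ we get $m>g(n)$. Hence $\rho'$ is safe and $z\in O$.
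\end{proof}

\begin{lemma}\label{lemComplete}
If $e\in E$, then $\psi_e$ is satisfied in a model with both factors in $\mathcal P$.
\end{lemma}

\begin{proof}
Let $f$ witness $e\in E$.

\emph{The tree.} We build a tree $T$ of finite, strictly increasing sequences $s=(s_1,\dots,s_{|s|})$ of positive integers, each carrying a configuration $\gamma_s$. Write $\last(s)$ for the last entry of $s$, or $0$ if $s$ is empty. The root carries the initial configuration. If $\gamma_s$ is halting, then $s$ is a leaf. Otherwise its children are all its extensions by one number greater than $\last(s)$, and they all carry the same successor of $\gamma_s$.

A choice of successor is needed only in state $\mathtt{loop}$. If the current round began at the initial segment of $s$ of length $i$, then $|s|\ge i+2$. We increment counter $1$ if it is below $\bar f(s_{i+2})$, and move to $\mathtt{show}$ otherwise. Along any branch, each round is thus finite, and the values shown are $\bar f(j_0),\bar f(j_1),\dots$ with $j_0<j_1<\cdots$. By Lemma~\ref{lemMachine}(1), $T$ has no infinite branch.

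\emph{The spaces.} Give each node $s$ infinitely many \emph{satellites} $(s,j)$, for $j\ge1$. These are new points, which we declare isolated. The basic neighbourhood $B_N(s)$ of a node $s$ consists of
\begin{itemize}
\item $s$ and its satellites $(s,j)$ with $j>N$;
\item every proper extension $u\in T$ of $s$ such that $|u|-|s|$ is even and $u_{|s|+2}>N$, together with all satellites of $u$.
\end{itemize}
If $u\ne s$ is a node in $B_N(s)$, then $B_0(u)\subseteq B_N(s)$, so we have defined a base. The topology is $T_1$ because $\bigcap_NB_N(s)=\{s\}$. Each $B_N(s)$ is also closed. Indeed, let $r$ be a node outside it. If $r$ is a proper initial segment of $s$, then $B_{N'}(r)$ misses $B_N(s)$ for large $N'$, and otherwise $B_0(r)$ does. The space is therefore metrizable by Urysohn's theorem. We also read off the following fact from the base.
\begin{itemize}
\item[($*$)] The children of a non-leaf $t$ form a discrete set. If $t$ is the root, this set is closed. Otherwise it is a sequence converging to the parent of $t$.
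\end{itemize}

The weight of a node $s$ is one plus the sum of the counters in $\gamma_s$. The weights of its satellites are given by the first applicable clause below.
\begin{enumerate}[label=(\roman*)]
\item If $|s|\le1$, then $w(s,1),w(s,2),\dots$ lists the members of $A_f$, each infinitely often.
\item If the children of $s$ show a value $m$, then $w(s,j)=m$.
\item Otherwise, $w(s,j)=\bar f(\last(s)+j)$.
\end{enumerate}
Let $X$ be the blow-up of the subspace consisting of the nodes of even length and their satellites. Define $Y$ in the same way from the nodes of odd length. In both spaces the atoms are the clusters of the satellites. They have dense union, and their sizes belong to $A_f$. In particular, $X,Y\in\mathcal P$.

\emph{The valuation.} Let the $a$-variables depend only on the first coordinate and the $b$-variables only on the second. Make them false on satellites, and interpret them on $\hat s$ so that it encodes $\gamma_s$. For a node $t$ with parent $s$, define a table $Q_t$ as follows.
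\begin{itemize}
\item If $|t|$ is odd, let $Q_t=\hat s\times\hat t$ and make $\step_a$ true on it. If moreover $\gamma_t$ has state $\mathtt{show}$, make $\size_b$ true on $\widehat{(s,j)}\times\hat t$ for all $j>\last(t)$.
\item If $|t|$ is even, let $Q_t=\hat t\times\hat s$ and make $\step_b$ true on it. If moreover $\gamma_t$ has state $\mathtt{show}$, make $\size_a$ true on $\hat t\times\widehat{(s,j)}$ for all $j>\last(t)$.
\end{itemize}
These four variables are false elsewhere. Interpret the auxiliary variables of $\mathtt{Real}$ and of each occurrence of $\mathtt{Empty}$ canonically.

\emph{The axioms.} We check that $\mathtt{Ax}$ holds everywhere. The arguments for mirror images are the same, and (A1) is immediate. A row or column of $\val\live$ at a point of $\hat t$ consists of the clusters of the parent and the children of $t$, when these exist. It is closed by ($*$), and those at satellites are empty. A row of $\val{\step_a}$ consists of at most one cluster. This gives (A2). A column of $\val{\size_a}$ is a union of atoms, and the condition $j>\last(t)$ makes each of its rows a finite union of clusters. This gives (A3).

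These descriptions also show that each of the four variables marks a disjoint union of tables, each of which is open in that variable. Each table has the associated property, by clause (ii) in the case of $\size_a$ and $\size_b$, and each $\hat s$ contains exactly one marker. We interpret the auxiliary variables of (A4) table by table. Then (A4) follows from Lemmas~\ref{lemRel} and~\ref{lemCov}.

The second conjunct of (A5) holds because the satellites of a node converge to it. For the first, let $\gamma_t$ have state $\mathtt{ask}$ and let $s$ be the parent of $t$, so that $|s|\ge2$. By Lemma~\ref{lemSpectra}(3), it suffices to show that for $r\in\{s,t\}$ and every $N$, all satellites in $B_N(r)$ have weight greater than $N$. Those of $r$ itself fall under (iii), so they do. Let $u\ne r$ be a node in $B_N(r)$. If (iii) applies to $u$, its satellites have weight greater than $\last(u)\ge u_{|r|+2}>N$. Suppose that (ii) applies. The node $u$ extends $t$ or a sibling of $t$, so its current round began at some length $i\ge|t|\ge|r|$. Its satellites then have weight $\bar f(u_{i+2})>u_{|r|+2}>N$, as required.

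\emph{The initial point.} Let $x_0$ be the only point in the cluster of the root, and let $y_0$ belong to the cluster of one of its children. Then $(x_0,y_0)\models\mathtt{Start}\wedge C\mathtt{Ax}$. By (i) we have $S(x_0)=S(y_0)=A_f$, so $\mathtt{Real}$ holds too.

The set $F=\val{\neg C\neg\Halt}$ contains $\val\Halt$ and is closed in both topologies. If $t$ is a leaf, then $Q_t\subseteq\val\Halt$. If $t$ is neither a leaf nor the root, then by ($*$) the table $Q_t$ lies in the $a$-closure or the $b$-closure of the union of the tables $Q_u$, where $u$ ranges over the children of $t$. By induction on the well-founded tree $T$, every $Q_t$ is contained in $F$. In particular, $(x_0,y_0)\in F$.
\end{proof}

Putting the two directions together gives our main result.

\begin{theorem}\label{thmMain}
Validity for $\mathcal L^C$ is $\Pi^1_2$-hard over every class of spaces containing $\mathcal P$. Over the class of all spaces, validity is $\Pi^1_2$-complete for both $\mathcal L^C$ and $\mathcal L^*$.
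\end{theorem}

\begin{proof}
By Lemmas~\ref{lemSound} and~\ref{lemComplete}, $\neg\psi_e$ is valid over such a class just when $e\notin E$. The upper bound is Lemma~\ref{lemUpper}.
\end{proof}

\begin{remark}
The formula $\psi_e$ has only two occurrences of $C$, one positive and one negative, and they are not nested. Note also that the theorems of a calculus with computably presented axioms and rules form a $\Pi^1_1$ set, even if rules may have infinitely many premises. So no such calculus, with well-founded derivations, is sound and complete for $\mathcal L^C$ over products.
\end{remark}

Finally, we determine how long a formula can force common knowledge to take. Recall that $\delta^1_2$ is the least ordinal which is not the order type of a $\Delta^1_2$ well-ordering of a subset of $\N$. We use the Novikov--Kondo--Addison basis theorem, by which every non-empty lightface $\Pi^1_1$ set of reals has a $\Delta^1_2$ member (see~\cite{Mosch}).

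\begin{theorem}\label{thmHeight}
Over products of arbitrary spaces, the heights of the satisfiable formulas of $\mathcal L^C$ form a cofinal subset of $\delta^1_2$.
\end{theorem}

\begin{proof}
A \emph{certificate} for $\varphi$ is a real coding the following data:
\begin{itemize}
\item a countable model;
\item a well-ordering of a subset of $\N$ with a last element;
\item a set for each subformula of $\varphi$, obeying the clauses for variables, Booleans and derivatives, where the set for $\varphi$ is non-empty;
\item for each subformula $\langle(a\cup b)^*\rangle\psi$, the sequence of stages along the well-ordering starting from the set for $\psi$, whose last term must be closed under $d_a$ and $d_b$ and equal to the set for that subformula.
\end{itemize}
The sets in a certificate are the true truth sets. Apart from well-foundedness, all these conditions are arithmetical, so the certificates for $\varphi$ form a $\Pi^1_1$ set.

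If $\varphi$ is satisfiable, it has a certificate by Lemma~\ref{lemLS}, since stages in a countable model stabilize at a countable ordinal. It therefore has a $\Delta^1_2$ certificate, and $\hgt(\varphi)<\delta^1_2$.

Suppose that all heights were at most some $\xi<\delta^1_2$, and fix a $\Delta^1_2$ well-ordering of type $\xi+1$. By Lemma~\ref{lemLS}, a formula would be satisfiable just when it has a certificate using this particular well-ordering. That condition is $\Sigma^1_1$ in a $\Delta^1_2$ real, and hence $\Delta^1_2$. This contradicts Theorem~\ref{thmMain}.
\end{proof}

\section{Concluding remarks}

In~\cite{DF}, the ability of Cantor derivative to count indistinguishable points costs the finite model property. On products, the sizes of clusters are shared between all rows and between all columns, and the same ability costs decidability. Together with common knowledge, it raises the complexity of validity all the way to the bound imposed by the L\"owenheim--Skolem theorem.

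Our lower bounds need clusters with more than one point, while the derivative part of Theorem~\ref{thmDec} needs $T_D$ factors without isolated points. We have not determined the complexity of $\mathcal L^C$ over the intermediate classes of all $T_D$ spaces and all $T_0$ spaces. We also do not know whether the $\mathcal L^0$-logic of all products, which is computably enumerable but undecidable, has a finite axiomatization.

\begin{thebibliography}{99}

\bibitem{Barwise} J.~Barwise. Three views of common knowledge. In \emph{Proceedings of the Second Conference on Theoretical Aspects of Reasoning about Knowledge}, 1988.

\bibitem{vBBCS} J.~van Benthem, G.~Bezhanishvili, B.~ten Cate and D.~Sarenac. Multimodal logics of products of topologies. \emph{Studia Logica} 84, 2006.

\bibitem{vBS} J.~van Benthem and D.~Sarenac. The geometry of knowledge. In \emph{Aspects of Universal Logic}, Travaux de Logique 17, 2004.

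\bibitem{Conway} J.~H.~Conway. Unpredictable iterations. In \emph{Proceedings of the 1972 Number Theory Conference}, University of Colorado, 1972.

\bibitem{DF} M.~Di\'eguez and D.~Fern\'andez-Duque. Common knowledge always, forever. arXiv:2602.13914, 2026.

\bibitem{Esakia} L.~Esakia. Intuitionistic logic and modality via topology. \emph{Annals of Pure and Applied Logic} 127, 2004.

\bibitem{GKWZ} D.~Gabelaia, A.~Kurucz, F.~Wolter and M.~Zakharyaschev. Products of `transitive' modal logics. \emph{Journal of Symbolic Logic} 70, 2005.

\bibitem{HK} C.~Hampson and A.~Kurucz. Undecidable propositional bimodal logics and one-variable first-order linear temporal logics with counting. \emph{ACM Transactions on Computational Logic} 16, 2015. arXiv:1407.1386.

\bibitem{KK} A.~Kashchenko and A.~Kudinov. Topological square of logic S4.1. arXiv:2607.13240, 2026.

\bibitem{KSW} R.~Kontchakov, D.~Shkatov and F.~Wolter. Fusions of one-variable first-order modal logics. arXiv:2603.04512, 2026.

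\bibitem{Kudinov} A.~Kudinov. Modal logic of some products of neighborhood frames. In \emph{Advances in Modal Logic} 9, 2012. arXiv:1405.6699.

\bibitem{MT} J.~C.~C.~McKinsey and A.~Tarski. The algebra of topology. \emph{Annals of Mathematics} 45, 1944.

\bibitem{Minsky} M.~Minsky. \emph{Computation: Finite and Infinite Machines}. Prentice-Hall, 1967.

\bibitem{Mosch} Y.~N.~Moschovakis. \emph{Descriptive Set Theory}. Second edition, American Mathematical Society, 2009.

\end{thebibliography}

\end{document}
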